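\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dv}{\nabla\!\cdot}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\avv}[1]{\langle\!\langle #1\rangle\!\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Sharp Regularity Thresholds for Gradient-Free Sampling\\
via Stochastic Bounded Extremum Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic bounded extremum seeking (ES) imitates Langevin dynamics from values of an energy $J$, which enter through the phase of a dither of frequency $\omega$. Scheinker proved that for $C^2$ energies the dithered SDE converges to an averaged SDE driven by the same Brownian motion. We determine how far the smoothness can be lowered when the noise is non-degenerate. Pathwise convergence holds throughout the Krylov--R\"ockner class, which includes all Lipschitz energies, at the optimal rate $\omega^{-1/2}$ when $J$ is Lipschitz in time. Convergence in law extends to $\beta$-H\"older energies, whose gradients are only distributions, for every $\beta>1/2$. Below $1/2$ the answer depends on the arithmetic of the frequency ratios. For Diophantine ratios, which include all rational and almost all real ones, the critical exponent is $1/2$ if the ratios satisfy an integer relation with odd coefficient sum, and $1/3$ otherwise. At the critical exponent we construct static energies for which the sampler has no limit in law.
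\end{abstract}

\section{Introduction}

A sampler that queries only the values of an energy is most useful when gradients are hard to obtain, and in many such cases they are also badly behaved. Absolute-value penalties and ReLU networks have kinks, fractional penalties have cusps, and an energy defined through a rough medium may have no derivative anywhere. A value-based sampler can be run on all of these. The question is whether it still follows the intended dynamics.

\citet{scheinker2026} proposed such a sampler. Its simplest form is
\begin{equation}
 dX_n=\sqrt{2\omega r_n}\,\cos\big(\omega r_nt+J(X)\big)\,dt+\sqrt2\,dW_n,\qquad n=1,\dots,d,
\end{equation}
with distinct ratios $r_n>0$. The main theorem of that paper shows that for $J\in C^2$ the paths approach those of $d\bar X=-\nabla J\,dt+\sqrt2\,dW$ as $\omega\to\infty$. Its extensions give rates as long as $J$ has two weak derivatives. For Lipschitz $J$ it sketches convergence in law without a rate. It predicts averaging in the Krylov--R\"ockner class and leaves distributional gradients open. We prove the following.

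\textbf{Pathwise averaging with one weak derivative:} If $\nabla J\in L^q_tL^p_x$ with $d/p+2/q<1$ and $J$ is $\gamma$-H\"older in time with $\gamma>1/2$, the pathwise error is $O(\omega^{1/2-\gamma})$ in every moment (Theorem~\ref{thm:strong}).

\textbf{Averaging with no derivative:} The laws converge, with rates, for $J\in C^\beta$ with $\beta>1/2$. For Diophantine ratios without an odd resonance, $\beta>1/3$ is enough (Theorem~\ref{thm:weak}).

\textbf{Matching counterexamples:} Convergence fails at both spatial thresholds and at $\gamma=1/2$ (Theorem~\ref{thm:sharp}).

\textbf{Scope of claims.} We require non-degenerate noise. The results of \citet{scheinker2026} below $C^{1,1}$ require it too, but the $C^2$ theorem does not. Our statements concern continuous time and finite horizons, and we do not track the dependence on dimension. For non-Diophantine ratios the range $1/3<\beta\le1/2$ remains open.

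\section{Background}

\subsection{Diffusions with irregular drift}

Non-degenerate noise makes an SDE strongly well posed for bounded drift \citep{zvonkin,veretennikov} and for drift in $L^q_tL^p_x$ with $d/p+2/q<1$ \citep{kr,xxzz}. In this class, \citet{gl} prove stability in negative norms of the drift, and \citet{chr} average time-oscillating drifts whose size stays bounded. The ES drift has size $\sqrt\omega$, and its limit is a second-order effect.

General distributional drifts can be treated above regularity $-1/2$ \citep{fir}, and above $-2/3$ once additional second-order data are prescribed \citep{dd,cc}. For the drift $\nabla J$ these values correspond to $\beta=1/2$ and $\beta=1/3$. In our problem the limit has a divergence-form generator \citep[cf.][]{stroock} and exists for every $\beta>0$. The thresholds are thus a property of the sampler.

\subsection{Bounded extremum seeking}

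The cosine feedback is due to \citet{sk}, and its deterministic limit is a Lie bracket approximation \citep{durr}. For smooth costs, \citet{guay} have since obtained mean-square error $O(\omega^{-1})$, up to an exit time, for controlled diffusions, and \citet{akp} use interpolated Brownian motion as the dither. In the deterministic nonsmooth setting, \citet{aes} obtain generalized-gradient dynamics, and \citet{williams} shows that rationally independent dithers of fixed amplitude descend a smoothed Lipschitz cost.

The symmetry behind our exponent $1/3$ is known from Brownian ratchets. A half-period shift combined with a reflection forbids directed transport, and mixing odd with even harmonics breaks it \citep{flach,reimann,gommers}. We are not aware of earlier work in which it determines a regularity threshold.

\section{Stochastic ES on Rough Energies}

\subsection{Setup and main result}

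Fix $T>0$, $\alpha>0$ and $k\neq0$. Let $\sigma=\operatorname{diag}(g_1,\dots,g_d)$ and $a=\frac12\sigma\sigma^\top$. The dithered process $X^\omega$ and the averaged process $\bar X$ start from the same point and solve
\begin{align}
 dX^\omega_n&=\big[f_n+g_n\sqrt{\alpha\omega r_n}\,\cos(\omega r_nt+kJ)\big]\,dt+g_n\,dW_n,\label{eq:es}\\
 d\bar X&=\big[f-k\alpha\,a\nabla J\big]\,dt+\sigma\,dW.\label{eq:avg}
\end{align}
The coefficients $f,g_n,J$ are functions of $(t,x)\in[0,T]\times\R^d$. We use the uniformly local norms
\[
 \|h\|_{p,q}=\sup_{z\in\R^d}\|h\|_{L^q(0,T;\,L^p(B(z,1)))} .
\]

\begin{assumption}[Coefficients and frequencies]\label{ass}
The ratios $r_n>0$ are pairwise distinct. The drift $f$ is bounded, measurable, and uniformly Lipschitz in $x$. Each $g_n$ is $C^2$ in $x$ and $C^1$ in $t$, and $g_n$, $1/g_n$, $\nabla g_n$, $\nabla^2g_n$, $\partial_tg_n$, $\partial_t\nabla g_n$ are bounded.
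\end{assumption}

\begin{theorem}[Pathwise averaging in the Krylov--R\"ockner class]\label{thm:strong}
Let Assumption~\ref{ass} hold. Let $p,q\in(2,\infty)$ with $d/p+2/q<1$, and let $\gamma\in(\frac12,1]$. Suppose that $J$ is continuous, $\|\nabla J\|_{p,q}<\infty$, and $|J(t,x)-J(s,x)|\le C|t-s|^\gamma$. Then for every $m\in[1,\infty)$ and all large $\omega$,
\[
 \Big(\E\sup_{t\le T}|X^\omega_t-\bar X_t|^m\Big)^{1/m}\le C_m\,\omega^{1/2-\gamma}.
\]
In particular, the rate is $\omega^{-1/2}$ for every $J$ that is Lipschitz in $(t,x)$.
\end{theorem}

Appendices~\ref{app:frame} and~\ref{app:strong} contain the proof. We (i) pass to coordinates that move with the dither; (ii) write the remaining drift error as a time derivative, a divergence and a quadratic remainder; and (iii) compare the Zvonkin transformations of the two equations. The change of coordinates is an inverse form of the one used by \citet[Appendix~B]{scheinker2026}, who notes that sup-norm bounds on it cannot reach the Krylov--R\"ockner class. We bound it pointwise by the local oscillation of $J$ instead.

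\subsection{Beyond weak derivatives: two H\"older thresholds}

For a H\"older energy we interpret \eqref{eq:avg} by approximation. Replace the Gibbs weight $e^{-k\alpha J}$ by a spatial mollification, solve the resulting SDE, and let $\bar X$ be the limit in law. Appendix~\ref{app:limit} shows that this limit exists for every $\beta>0$, and that it is the usual solution when $\nabla J$ is as in Theorem~\ref{thm:strong}. We write $P^\omega_{s,t}$ and $\bar P_{s,t}$ for the transition operators of $X^\omega$ and $\bar X$.

A \emph{resonance} is a vector $m\in\Z^d$ with $m\cdot r=0$. It is \emph{odd} if $\sum_nm_n$ is odd, or equivalently if its length $|m|_1$ is odd. We call $r$ \emph{Diophantine} if there are $c_0,c_1>0$ such that
\[
 |m\cdot r|\ge c_0|m|^{-c_1}\qquad\text{for all $m\in\Z^d$ with }m\cdot r\ne0 .
\]
This allows exact resonances. It holds for every rational $r$ and for Lebesgue-almost every $r$. Below, \emph{periodic} means periodic in $x$ under a common lattice $\ell\Z^d$.

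\begin{theorem}[H\"older energies]\label{thm:weak}
Let Assumption~\ref{ass} hold and let $f,g_n,J$ be periodic. Suppose that $|J(t,x)-J(s,y)|\le C(|t-s|+|x-y|^\beta)$ with $\beta<1$. Assume one of the following.
\begin{enumerate}
\item[(a)] $\beta>1/2$. In this case put $\beta_*=2\beta-1$.
\item[(b)] $\beta>1/3$, and $r$ is Diophantine with no odd resonance. In this case put $\beta_*=\min(3\beta-1,\beta)$.
\end{enumerate}
Then $X^\omega\to\bar X$ in law on $C([0,T];\R^d)$. Moreover, for periodic $\phi\in C^2$ and large $\omega$,
\begin{equation}\label{eq:weakrate}
 \sup_{0\le s\le t\le T}\|P^\omega_{s,t}\phi-\bar P_{s,t}\phi\|_\infty\le C\,\omega^{-\beta_*/2}\|\phi\|_{C^2}.
\end{equation}
The constants depend on $J$ only through its supremum and the H\"older bound above.
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $f=0$, $\sigma=\sqrt2I$ and $X^\omega_0=0$. Take either $N=3$ and any $r$, or $N=2$ and any Diophantine $r$ with distinct entries and an odd resonance.
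\begin{enumerate}
\item[(a)] There is a time-independent periodic $J\in C^{1/N}$ for which $X^\omega_T$ has no limit in law as $\omega\to\infty$.
\item[(b)] Let $\frac1N<\beta<\frac1{N-1}$. For some smooth periodic $\phi$, the supremum of the left side of \eqref{eq:weakrate} over a ball of time-independent periodic energies in $C^\beta$ is at least $c\,\omega^{-(N\beta-1)/2}$ along a sequence $\omega\to\infty$, with $c>0$.
\item[(c)] For each $\gamma\in[\frac12,1]$ there is a $\gamma$-H\"older $J=J(t)$ with $\sup_{t\le T}|X^\omega_t-\bar X_t|\ge c\,\omega^{1/2-\gamma}$ along a sequence $\omega\to\infty$, with $c>0$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:weak} and~\ref{app:sharp}. The exponents can be understood as follows. During one period the state explores a distance $\eps=\omega^{-1/2}$, over which $J$ varies by $\eps^\beta$. The part of the effective drift that has order $n$ in this variation has size $\eps^{n\beta-1}$. The linear part is the desired gradient. The quadratic part is small if $\beta>1/2$. Without odd resonances it changes sign under reflection, and we show that it is then the divergence of a small field. The first obstruction is therefore cubic, and it is small if $\beta>1/3$. The same power counting appears in Onsager's criterion for the Euler equations \citep{cet}.

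Global bounds and periodicity are needed only for the moment bound and for \eqref{eq:weakrate}.

\begin{corollary}[Local hypotheses]\label{cor:local}
Drop periodicity, and require the bounds on $f,g_n,J$ only on $[0,T]\times B(0,R)$ for each $R$. Suppose that $f,\sigma$ grow at most linearly and that $\bar X$ does not explode on $[0,T]$. In the setting of Theorem~\ref{thm:strong}, $\sup_{t\le T}|X^\omega_t-\bar X_t|=O_{\mathbb P}(\omega^{1/2-\gamma})$. In the setting of Theorem~\ref{thm:weak}, $X^\omega\to\bar X$ in law on path space.
\end{corollary}

For nonvanishing $g_n$, this contains Theorem~1 of \citet{scheinker2026}. Table~\ref{tab} compares the results class by class.

\begin{table}[t]
\centering\small
\caption{Averaging with non-degenerate noise, for $J$ Lipschitz in time. Rates are root-mean-square pathwise errors.}
\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Regularity of $J$ in $x$ & \citet{scheinker2026} & This paper\\
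\midrule
$C^{1,1}$ & $\omega^{-1/2}$ & $\omega^{-1/2}$\\
$W^{2,p}$, bounded gradient & $\omega^{-(p-d)/(2p)}$ & $\omega^{-1/2}$\\
Lipschitz & in law, no rate & $\omega^{-1/2}$\\
Krylov--R\"ockner class & predicted & $\omega^{-1/2}$\\
$C^\beta$, $\beta>1/2$ & open & holds in law for all distinct ratios\\
$C^\beta$, $1/3<\beta\le1/2$ & open & holds in law iff no odd resonance (Diophantine $r$)\\
$C^\beta$, $\beta\le1/3$ & open & a counterexample for every $r$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Choosing the frequency ratios}

Suppose $r$ is proportional to an integer vector whose entries have no common factor. Then there is no odd resonance exactly when all these integers are odd. For $d\ge2$, the evenly spaced grids on $[1,2]$ and $[1,7/4]$ used by \citet{scheinker2026} have an odd resonance between their endpoints, so their threshold is $1/2$. The grid
\[
 r_n=\frac{2d+2n-1}{2d+1}\in[1,2),\qquad n=1,\dots,d,
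\]
has comparable spacing and threshold $1/3$. Independent uniform ratios also have threshold $1/3$ almost surely.

No choice of ratios can handle general jumps. Adding $2\pi/k$ to $J$ on a set leaves \eqref{eq:es} unchanged, but it multiplies the Gibbs weight of that set by $e^{-2\pi\alpha}$.

\subsection*{Reproducibility statement}
The paper uses no numerical evidence. The appendices prove every result from the cited estimates and standard analysis.

\begin{thebibliography}{99}\small
\bibitem[Abdelfattah et~al.(2026)]{aes} H.~Abdelfattah, S.~A. Eisa, P.~Stechlinski. Nonsmooth higher-order averaging theory with application to extremum seeking optimization and control. arXiv:2606.00969, 2026.
\bibitem[Abdelgalil et~al.(2026)]{akp} M.~Abdelgalil, M.~Krsti\'c, J.~I. Poveda. Stochastic Lie-bracket approximations for zeroth-order optimization on manifolds. arXiv:2609.38069, 2026.
\bibitem[Aldous(1978)]{aldous} D.~Aldous. Stopping times and tightness. \emph{Ann. Probab.} 6, 1978.
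\bibitem[Bensoussan et~al.(1978)]{blp} A.~Bensoussan, J.-L. Lions, G.~Papanicolaou. \emph{Asymptotic Analysis for Periodic Structures}. North-Holland, 1978.
\bibitem[Cannizzaro and Chouk(2018)]{cc} G.~Cannizzaro, K.~Chouk. Multidimensional SDEs with singular drift and universal construction of the polymer measure with white noise potential. \emph{Ann. Probab.} 46, 2018.
\bibitem[Cheng et~al.(2022)]{chr} M.~Cheng, Z.~Hao, M.~R\"ockner. Strong and weak convergence for averaging principle of DDSDE with singular drift. arXiv:2207.12108, 2022.
\bibitem[Constantin et~al.(1994)]{cet} P.~Constantin, W.~E, E.~S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. \emph{Comm. Math. Phys.} 165, 1994.
\bibitem[Delarue and Diel(2016)]{dd} F.~Delarue, R.~Diel. Rough paths and 1d SDE with a time dependent distributional drift: application to polymers. \emph{Probab. Theory Related Fields} 165, 2016.
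\bibitem[D\"urr et~al.(2013)]{durr} H.-B. D\"urr, M.~S. Stankovi\'c, C.~Ebenbauer, K.~H. Johansson. Lie bracket approximation of extremum seeking systems. \emph{Automatica} 49, 2013.
\bibitem[Flach et~al.(2000)]{flach} S.~Flach, O.~Yevtushenko, Y.~Zolotaryuk. Directed current due to broken time-space symmetry. \emph{Phys. Rev. Lett.} 84, 2000.
\bibitem[Flandoli et~al.(2017)]{fir} F.~Flandoli, E.~Issoglio, F.~Russo. Multidimensional stochastic differential equations with distributional drift. \emph{Trans. Amer. Math. Soc.} 369, 2017.
\bibitem[Galeati and Ling(2022)]{gl} L.~Galeati, C.~Ling. Stability estimates for singular SDEs and applications. arXiv:2208.03670, 2022.
\bibitem[Gommers et~al.(2006)]{gommers} R.~Gommers, S.~Denisov, F.~Renzoni. Quasiperiodically driven ratchets for cold atoms. \emph{Phys. Rev. Lett.} 96, 2006.
\bibitem[Guay et~al.(2026)]{guay} M.~Guay, S.~Wang, E.~Z. Cao, S.~Damjanovic. Dual-mode extremum seeking for a class of unknown controlled diffusions. arXiv:2611.18923, 2026.
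\bibitem[Jikov et~al.(1994)]{jko} V.~V. Jikov, S.~M. Kozlov, O.~A. Oleinik. \emph{Homogenization of Differential Operators and Integral Functionals}. Springer, 1994.
\bibitem[Jung and Kim(2024)]{jk} P.~Jung, D.~Kim. $L_p$-estimates for parabolic equations in divergence form with a half-time derivative. arXiv:2407.11305, 2024.
\bibitem[Krylov and R\"ockner(2005)]{kr} N.~V. Krylov, M.~R\"ockner. Strong solutions of stochastic equations with singular time dependent drift. \emph{Probab. Theory Related Fields} 131, 2005.
\bibitem[Reimann(2002)]{reimann} P.~Reimann. Brownian motors: noisy transport far from equilibrium. \emph{Phys. Rep.} 361, 2002.
\bibitem[Scheinker(2026)]{scheinker2026} A.~Scheinker. Gradient-free sampling from generative models via stochastic bounded extremum seeking. arXiv:2610.04568, 2026.
\bibitem[Scheinker and Krsti\'c(2014)]{sk} A.~Scheinker, M.~Krsti\'c. Extremum seeking with bounded update rates. \emph{Systems Control Lett.} 63, 2014.
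\bibitem[Stroock(1988)]{stroock} D.~W. Stroock. Diffusion semigroups corresponding to uniformly elliptic divergence form operators. \emph{S\'eminaire de Probabilit\'es XXII}, 1988.
\bibitem[Veretennikov(1981)]{veretennikov} A.~Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR Sb.} 39, 1981.
\bibitem[Williams(2026)]{williams} A.~Williams. Multivariable extremum seeking for locally Lipschitz objectives. arXiv:2609.04401, 2026.
\bibitem[Xia et~al.(2020)]{xxzz} P.~Xia, L.~Xie, X.~Zhang, G.~Zhao. $L^q(L^p)$-theory of stochastic differential equations. \emph{Stochastic Process. Appl.} 130, 2020. Numbering as in arXiv:1908.01255.
\bibitem[Zvonkin(1974)]{zvonkin} A.~K. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. \emph{Math. USSR Sb.} 22, 1974.
\end{thebibliography}

\appendix

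\section{The dithered equation in a moving frame}\label{app:frame}

\subsection{Notation}

Put $\eps=\omega^{-1/2}$, always small, and $D=\eps\nabla$. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $\eps$. For a matrix field, $(\dv Q)_i=\sum_j\partial_jQ_{ij}$. Let $\tilde f=f-\dv a$, which is bounded and Lipschitz in $x$. Coefficients are extended to all times by reflection.

Fix an even smooth probability density $\zeta$ supported in the unit ball, and let $\zeta_\eps=\eps^{-d}\zeta(\cdot/\eps)$. For locally bounded $H$, in distributions,
\begin{equation}\label{eq:moll}
 H-H*\zeta_\eps=\eps\,\dv\int\!\!\int_0^1 z\,\zeta(z)\,H(\cdot-s\eps z)\,ds\,dz .
\end{equation}
Since $\int z\zeta=0$, the double integral is bounded by the oscillation of $H$ on a ball of radius $\eps$.

The fast parameter is $\vartheta=(\theta,g)$. Here $\theta\in(\R/2\pi\Z)^d$, and $g$ lies in a product of compact intervals that avoid zero and contain the values of the $g_n$. Set
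\[
 \xi_n=\sqrt{\alpha/r_n}\,g_n\sin\theta_n,\qquad \eta_n=\sqrt{\alpha r_n}\,g_n\cos\theta_n,\qquad a_n=g_n^2/2 .
\]
With $\one=(1,\dots,1)$, write $\partial_\tau=r\cdot\nabla_\theta$ and $c'=\one\cdot\nabla_\theta c$. The average $\av c$ keeps the Fourier modes $e^{im\cdot\theta}$ of $c$ with $m\cdot r=0$. It may still depend on $\theta$. Because the ratios are distinct,
\begin{equation}\label{eq:means}
 \partial_\tau\xi=\eta,\qquad \av{\xi'\otimes\eta}=\alpha a=-\av{\eta'\otimes\xi},\qquad\av{\eta\otimes\xi}=0 .
\end{equation}
Dividing Fourier coefficients by $im\cdot r$ solves $\partial_\tau c_1=c-\av c$. The solution is smooth if $c$ is a trigonometric polynomial. It is also smooth if $r$ is Diophantine and $c$ is any smooth function with values in a Banach space.

\subsection{The transformed generator}

If $\gamma=1$, put $V=kJ$. Otherwise let $V$ be $kJ$ mollified in time at scale $\eps^2$. With $\nu=\eps^{2\gamma-1}\in[\eps,1]$, we have $|V-kJ|\lesssim\eps\nu$ and $|\partial_tV|\lesssim\nu/\eps$. Define
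\[
 U=V*\zeta_\eps,\qquad \vartheta(t,y)=\big(\omega tr+U(t,y)\one,\ g(t,y)\big),\qquad
 \Xi_t(y)=y+\eps\,\xi(\vartheta(t,y)),\qquad w=V\circ\Xi-U .
\]
Functions of $\vartheta$ are evaluated at $\vartheta(t,y)$ unless we say that $\vartheta$ is frozen. Let
\[
 \delta(t,y)=\eps+\operatorname*{osc}_{B(y,L\eps)}V(t,\cdot),\qquad L=2+\sup|\xi| .
\]
Then $|w|\le\delta$. On the segment from $y$ to $\Xi_t(y)$ we have $|V-U|+|DU|+|D^2U|+|D\vartheta|\lesssim\delta(t,y)$. In all our applications $\sup\delta\lesssim\eps^{\beta_0}$ for some $\beta_0\in(0,1]$.

Let $M=\nabla\Xi$ and $M_0=I+\xi'\otimes DU$. Then $|M-M_0|\lesssim\eps$ and $|\nabla(M-M_0)|\lesssim\delta$. Since $M-I$ is uniformly small, $\Xi_t$ is a diffeomorphism. By It\^o's formula, $Y_t=\Xi_t^{-1}(X^\omega_t)$ has diffusion matrix $\Sigma=M^{-1}(\sigma\circ\Xi)$ and generator
\[
 \cL=\dv(A\nabla)+b\cdot\nabla,\qquad A=\tfrac12\Sigma\Sigma^\top,\qquad
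 b=A\nabla\log\det M+M^{-1}\big[(\tilde f+B)\circ\Xi-\partial_t\Xi\big],
\]
where $B$ is the dither drift in \eqref{eq:es}. Put $o_n=\eta_n\,\xi\cdot\nabla g_n/g_n$. Taylor's formula gives
\[
 \partial_t\Xi=\eps^{-1}\eta+O(\nu),\qquad B\circ\Xi=\eps^{-1}\eta(\theta+w\one,g)+o+O(\delta+\nu).
\]
With $A_0=M_0^{-1}aM_0^{-\top}$ and $\det M_0=1+\xi'\cdot DU$, it follows that
\begin{equation}\label{eq:b}
\begin{gathered}
 b=\tilde f+o+\eps^{-1}\mathcal B+O(\delta+\nu),\qquad A=A_0+O(\eps),\\
 \mathcal B=A_0\,\frac{D^2U\,\xi'+(\xi''\cdot DU)\,DU}{1+\xi'\cdot DU}+M_0^{-1}\big[\eta(\theta+w\one,g)-\eta(\theta,g)\big].
\end{gathered}
\end{equation}
Thus $\mathcal B$ is a fixed smooth function of $(\vartheta,w,DU,D^2U)$, and $\mathcal B=\eta'w+aD^2U\xi'+O(\delta^2)$. In particular,
\begin{equation}\label{eq:size}
 |\Sigma-\sigma|+|A-a|\lesssim\delta,\qquad |\nabla\Sigma|+|\nabla A|+|b|\lesssim\delta/\eps .
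\end{equation}
These bounds make $\Sigma$ and $A$ $\beta_0$-H\"older in $y$, uniformly in $\eps$.

\subsection{The drift to first order}

Let $\Xi^s=\mathrm{id}+s\eps\xi$ for $0\le s\le1$. Piola's identity gives
\[
 \partial_s\big[(H\circ\Xi^s)\det\nabla\Xi^s\big]=\eps\,\dv\big[(H\circ\Xi^s)\operatorname{adj}(\nabla\Xi^s)\,\xi\big]
\]
for smooth $H$. Integrate in $s$ and approximate. For continuous $H$ we obtain
\begin{equation}\label{eq:transport}
 H\circ\Xi^s=H+\eps\,\dv O(\bar H)+O(\delta\bar H),
\end{equation}
where $\bar H(y)$ is the maximum of $|H|$ on the segment from $y$ to $\Xi_t(y)$.

\begin{lemma}[First-order decomposition]\label{lem:first}
There are $G,Q,E$, with $G$ Lipschitz in $(t,y)$, such that
\[
 b=\tilde f-\alpha a\nabla U+\partial_tG+\dv Q+E,\qquad
 |G|\lesssim\eps\delta,\quad|\nabla G|+|Q|\lesssim\delta,\quad|E|\lesssim\delta^2/\eps+\nu .
\]
\end{lemma}

\begin{proof}
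Write $h\sim0$ if $h=\partial_tG+\dv Q+E$ with these bounds. Since $|\nabla\vartheta|\lesssim\delta/\eps$, the product rule shows that
\begin{equation}\label{eq:rule}
 c(\vartheta)\,\partial_jH\sim0\qquad\text{if $c$ is smooth and }|H|\lesssim\delta .
\end{equation}
This removes the term $\eps^{-1}aD^2U\xi'$ from \eqref{eq:b}, so $b\sim\tilde f+o+\eps^{-1}\eta'w$. Split
\[
 w=(V-U)\circ\Xi+\xi\cdot\int_0^1DU\circ\Xi^s\,ds .
\]
By \eqref{eq:transport} and \eqref{eq:rule}, we may drop the compositions. By \eqref{eq:moll} and \eqref{eq:rule}, we may then drop $V-U$. Hence
\[
 b-\tilde f+\alpha a\nabla U\sim o+(\eta'\otimes\xi+\alpha a)\nabla U .
\]
By \eqref{eq:means}, the right side is a sum of terms $c(\vartheta)H$, where $c$ is a trigonometric polynomial with $\av c=0$, and $H$ is $\partial_jU$ or $\partial_jg_n$. For each term solve $\partial_\tau c_1=c$ and put $G=\eps^2c_1H$. Then $|G|\lesssim\eps\delta$ and $|\nabla G|\lesssim\delta$. Since $|\partial_t\nabla U|\lesssim\nu/\eps^2$, we also have $\partial_tG=cH+O(\nu)$.
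\end{proof}

We will pair such decompositions with $\nabla u$ through the identities
\begin{equation}\label{eq:product}
\begin{aligned}
 \partial_tG\cdot\nabla u&=\partial_t(G\cdot\nabla u)-\dv(G\,\partial_tu)+(\dv G)\,\partial_tu,\\
 (\dv Q)\cdot\nabla u&=\dv(Q^\top\nabla u)-Q:\nabla^2u .
\end{aligned}
\end{equation}
In each use $\dv Q$ is a function, being a difference of the other terms. The identities therefore extend by approximation to the parabolic Sobolev functions below.

\section{Proof of Theorem~\ref{thm:strong}}\label{app:strong}

\subsection{Parabolic estimates}

We use the following results of \citet[Theorem~1.1, Lemma~2.1 and Section~3]{xxzz}. Let $\mathsf A=\frac12\mathsf S\mathsf S^\top$ be bounded and uniformly elliptic, with $\mathsf S$ uniformly continuous in $x$, uniformly in $t$. Let $p,q$ be as in Theorem~\ref{thm:strong}, let $\|\mathsf b\|_{p,q}+\|\nabla\mathsf S\|_{p,q}<\infty$, and let $\lambda\ge1$. The constants depend on the coefficients only through these bounds and the modulus of continuity.
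\begin{itemize}
\item[(P1)] For $p',q'\in(1,\infty)$, the problem $(\partial_t+\mathsf A:\nabla^2-\lambda)u=h$, $u(T)=0$, has a unique solution with $u,\nabla u,\nabla^2u,\partial_tu$ bounded in $\|\cdot\|_{p',q'}$ by $C\|h\|_{p',q'}$.
\item[(P2)] For $(p',q')=(p,q)$ the same holds with $\mathsf b\cdot\nabla$ added. Moreover $u,\nabla u$ are continuous, and $\|u\|_\infty+\|\nabla u\|_\infty\le C\lambda^{-c}\|h\|_{p,q}$ with $c>0$.
\item[(P3)] The SDE $dZ=\mathsf b\,dt+\mathsf S\,dW$ is strongly well posed. For $p',q'\in(1,\infty)$ with $d/p'+2/q'<2$,
\[
 \E\Big[\int_{t_0}^{t_1}|h(t,Z_t)|\,dt\,\Big|\,\mathcal F_{t_0}\Big]\le C\|h1_{[t_0,t_1]}\|_{p',q'} .
\]
Consequently It\^o's formula applies to the functions in (P2).
\item[(P4)] If $h$ is bounded and $\|\nabla h\|_{p,q}<\infty$, then $|h(t,x)-h(t,y)|\le|x-y|(H(t,x)+H(t,y))$ for $(t,x),(t,y)$ outside a null set, where $\|H\|_{p,q}\le C(\|h\|_\infty+\|\nabla h\|_{p,q})$.
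\end{itemize}
Write $\bar\cL=a:\nabla^2+\bar b\cdot\nabla$ for the generator of \eqref{eq:avg}.

\begin{lemma}\label{lem:div}
Let $\lambda$ be large. Suppose $z$ is bounded and continuous, $\|\nabla z\|_{p,q}<\infty$, $z(T)=0$, and $(\partial_t+\bar\cL-\lambda)z=\dv F+E$. Then
\[
 \|z\|_\infty+\|\nabla z\|_{p,q}\lesssim\|F\|_{p,q}+\|E\|_{p/2,q/2}.
\]
\end{lemma}

\begin{proof}
First let $\bar b=0$. Since $a$ is Lipschitz, the energy estimate with weight $e^{-|x|}$ gives uniqueness in the stated class. It thus suffices to construct a solution satisfying the bound.

If $F=0$, (P1) bounds $\|(\partial_t+\Delta-\lambda)z\|_{p/2,q/2}$ by $C\|E\|_{p/2,q/2}$. The heat semigroup satisfies
\[
 \|e^{s\Delta}\|_{L^{p/2}\to L^\infty}\lesssim s^{-d/p},\qquad
 \|\nabla e^{s\Delta}\|_{L^{p/2}\to L^p}\lesssim s^{-1/2-d/(2p)} .
\]
Split the source over unit cubes, sum the Gaussian tails, and apply Young's inequality in time. Since $d/p+2/q<1$, we get $\|z\|_\infty+\|\nabla z\|_{p,q}\le C\lambda^{-c}\|E\|_{p/2,q/2}$.

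For general $F$, solve $(\partial_t+a:\nabla^2-\lambda)v_i=F_i$ by (P2). Then $\dv v$ satisfies the desired bound and has source $\dv F-\sum_i\partial_ia:\nabla^2v_i$. The previous case corrects for the last sum.

Finally, $\|\bar b\cdot\nabla z\|_{p/2,q/2}\le\|\bar b\|_{p,q}\|\nabla z\|_{p,q}$, so the drift can be absorbed for large $\lambda$.
\end{proof}

\subsection{Comparison of the two processes}

\paragraph{Step 0: size of $\delta$.}
Average Morrey's inequality over a time interval of length $h$. For $|x-y|\le1$ this gives
\[
 |J(t,x)-J(t,y)|\lesssim h^\gamma+h^{-1/q}|x-y|^{1-d/p}.
\]
Optimizing in $h$ shows that $\sup\delta\lesssim\eps^{\beta_0}$ for some $\beta_0>0$. Morrey's inequality also bounds the oscillation of $V$ on $B(y,L\eps)$ by $C\eps^{1-d/p}\|\nabla V(t)\|_{L^p(B(y,L\eps))}$. By Fubini's theorem,
\begin{equation}\label{eq:deltanorm}
 \|\delta\|_{p,q}\lesssim\eps .
\end{equation}
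We may also assume that $\delta(T,\cdot)\lesssim\eps$. To arrange this, lengthen the horizon, and on the added interval interpolate in time from $J$ to $J*\zeta$. The difference of these functions is bounded, so the hypotheses persist, and $J*\zeta$ is uniformly Lipschitz in $x$.

\paragraph{Step 1: two Zvonkin transformations.}
By \eqref{eq:size} and \eqref{eq:deltanorm}, the statements (P1)--(P3) hold for $\cL$ uniformly in $\eps$. Fix a large $\lambda$. By (P2) there are maps $\Phi=\mathrm{id}+u$ and $\bar\Phi=\mathrm{id}+\bar u$ with
\[
 (\partial_t+\cL)\Phi=\lambda u,\qquad(\partial_t+\bar\cL)\bar\Phi=\lambda\bar u,\qquad u(T)=\bar u(T)=0,\qquad|\nabla u|,|\nabla\bar u|\le\tfrac12 .
\]
Their time derivatives and Hessians are $O(1)$ in $\|\cdot\|_{p,q}$.

\paragraph{Step 2: the transformations are close.}
Since $|U-kJ|\lesssim\delta$, \eqref{eq:rule} lets us replace $\nabla U$ by $k\nabla J$ in Lemma~\ref{lem:first}. Apply \eqref{eq:product} to each component of $\Phi$. This gives $(\cL-\bar\cL)\Phi=\partial_t\Gamma+\dv F+E_1$, where
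\begin{gather*}
 \Gamma=G\cdot\nabla\Phi-(G\cdot\nabla\Phi)(T),\qquad F=(A-a+Q^\top)\nabla\Phi-G\,\partial_t\Phi,\\
 E_1=E\cdot\nabla\Phi+(\dv G)\,\partial_t\Phi-Q:\nabla^2\Phi .
\end{gather*}
By Step~0 and H\"older's inequality,
\[
 \|\Gamma\|_\infty+\|\nabla\Gamma\|_{p,q}+\|F\|_{p,q}+\|E_1\|_{p/2,q/2}\lesssim\nu .
\]
The function $z=u-\bar u+\Gamma$ vanishes at $T$ and satisfies
\[
 (\partial_t+\bar\cL-\lambda)z=\dv(a\nabla\Gamma-F)+(\bar b-\dv a)\cdot\nabla\Gamma-\lambda\Gamma-E_1 .
\]
Lemma~\ref{lem:div} therefore yields $\|u-\bar u\|_\infty+\|\nabla u-\nabla\bar u\|_{p,q}\lesssim\nu$.

\paragraph{Step 3: the paths are close.}
This step follows the usual stability argument for singular SDEs \citep[cf.][]{gl}. Let $Z_t=\Phi(t,Y_t)-\bar\Phi(t,\bar X_t)$. Then $|Z_0|\lesssim\nu$, $|Y-\bar X|\lesssim|Z|+\nu$, and
\[
 dZ=\lambda\big[u(Y)-\bar u(\bar X)\big]dt+\big[(\nabla\Phi\,\Sigma)(Y)-(\nabla\bar\Phi\,\sigma)(\bar X)\big]dW .
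\]
We have $\|\nabla\Phi\,\Sigma-\nabla\bar\Phi\,\sigma\|_{p,q}\lesssim\nu$, and (P4) applies to $\nabla\bar\Phi\,\sigma$. Hence both coefficients are bounded by $C\Lambda_t(|Z_t|+\nu)$, where $\Lambda_t=1+H(t,Y_t)+H(t,\bar X_t)$ for some $H\ge0$ with $\|H\|_{p,q}\lesssim1$. By It\^o's formula,
\[
 \log\big(1+|Z_t|^2/\nu^2\big)\le C+C\int_0^t\Lambda_s^2\,ds+\mathcal M_t ,
\]
where $\mathcal M$ is a martingale with quadratic variation at most $C\int_0^t\Lambda_s^2ds$.

Apply (P3) with $p'=p/2$ and $q'$ slightly below $q/2$. This gives $\E[\int_{t_0}^{t_1}\Lambda^2|\mathcal F_{t_0}]\lesssim(t_1-t_0)^c$. By Khasminskii's lemma, each exponential moment of $\int_0^T\Lambda^2$ is bounded uniformly in $\eps$. The same then holds for $\sup_t\mathcal M_t$. Thus every moment of $\sup_t|Z_t|/\nu$ is bounded. Since $|X^\omega-Y|\lesssim\eps$ and $\nu=\omega^{1/2-\gamma}$, the theorem follows.\qed

\section{H\"older energies: proof of Theorem~\ref{thm:weak}}\label{app:weak}

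Now $V=kJ$ and $\nu=\eps$, and we replace $\delta(t,y)$ by the constant $\delta=\eps^\beta$. Fix $p>d+2$, and let $\|\cdot\|_p$ be the $L^p$ norm over time and the torus. The mollified Gibbs weight and its generator are
\[
 \varrho=\varrho_\eps=e^{-\alpha V}*\zeta_\eps,\qquad
 \bar\cL_\eps=\varrho^{-1}\dv(\varrho a\nabla)+\tilde f\cdot\nabla ,
\]
with transition operators $\bar P^\eps_{s,t}$. Uniformly in $\eps$, $\varrho$ is bounded above and below, Lipschitz in $t$, and $\beta$-H\"older in $x$. Also $|\nabla\varrho|\lesssim\delta/\eps$. The weight $\rho_0=e^{-\alpha U}$ satisfies $|\rho_0-\varrho|\lesssim\delta^2$, because the linear term in its Taylor expansion cancels.

\subsection{A weighted parabolic estimate}

\begin{lemma}\label{lem:weight}
Let $0\le t_0<t_1\le T$. Suppose $z$ is continuous, $\nabla z\in L^p$, $z(t_1)=0$, and $\varrho(\partial_t+\bar\cL_\eps)z=\dv F+E$ on $(t_0,t_1)$. Then, uniformly in $\eps,t_0,t_1$,
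\[
 \|z\|_\infty+\|\nabla z\|_p\lesssim\|F\|_p+\|E\|_p .
\]
\end{lemma}

\begin{proof}
We freeze coefficients and use a half derivative in time, a standard device \citep[see][]{jk}. Extend $F,E$ by zero. Extend $z$ by zero after $t_1$ and by solving the equation before $t_0$. For fixed $\eps$ the weight is smooth in $x$, so by classical theory $z$ is bounded and $\nabla z$ is bounded in $L^p$ on unit time intervals. Multiply $z,F,E$ by $e^{\lambda t}$, with $\lambda\ge1$ to be chosen. Then $z,\nabla z\in L^p$ on the whole time line, and $\partial_t$ is replaced by $-\mathsf D^2$, where
\[
 \mathsf Dh(t)=(\lambda-\partial_t)^{1/2}h(t)=\frac1{2\sqrt\pi}\int_0^\infty\frac{h(t)-e^{-\lambda s}h(t+s)}{s^{3/2}}\,ds .
\]
The inverse of $\mathsf D$ has kernel $e^{-\lambda s}/\sqrt{\pi s}$. These kernels give, on $L^p$,
\[
 \|\mathsf D^{-1}\|\le\lambda^{-1/2},\qquad\|[\mathsf D,m]\|\le\lambda^{-1/2}\|\partial_tm\|_\infty
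\]
for multiplication by a function $m$. For constant $\varrho_*>0$ and constant elliptic $a_*$, the Marcinkiewicz multiplier theorem on $\R^{1+d}$ gives
\begin{equation}\label{eq:const}
\begin{gathered}
 -\varrho_*\mathsf D^2v+\dv(a_*\nabla v)=\mathsf DF_0+\dv F_1+E_1\\
 \Longrightarrow\quad
 \lambda^{1/2}\|v\|_p+\|\mathsf Dv\|_p+\|\nabla v\|_p\le C\big(\|F_0\|_p+\|F_1\|_p+\lambda^{-1/2}\|E_1\|_p\big).
\end{gathered}
\end{equation}

Take a smooth space-time partition of unity $\chi_j$ with bounded overlap and small supports, and put $z_j=\chi_jz$. Then
\[
 -\varrho\,\mathsf D^2z_j+\dv(\varrho a\nabla z_j)=\dv F_j+E_j ,
\]
where $F_j,E_j$ are supported with $\chi_j$, $|F_j|\lesssim|F|+|z|$ and $|E_j|\lesssim|E|+|F|+|z|+|\nabla z|$. Dividing by $\varrho$ and using \eqref{eq:const} shows that $\|\mathsf Dz_j\|_p$ is finite.

On the support of $\chi_j$ write $\varrho=\varrho_*+m$ and $\varrho a=a_*+\tilde m$. After truncation off that support, $m$ and $\tilde m$ are uniformly small and $|\partial_tm|\lesssim1$. Move them to the right side, using
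\[
 m\,\mathsf D^2z_j=\mathsf D(m\,\mathsf Dz_j)-[\mathsf D,m]\,\mathsf Dz_j .
\]
In \eqref{eq:const} these terms are absorbed if the supports are small and then $\lambda$ is large. Sum the $p$th powers over $j$ and increase $\lambda$ to absorb $\|z\|_p+\lambda^{-1/2}\|\nabla z\|_p$. This proves the gradient bound. The parabolic Sobolev embedding $\|z_j\|_\infty\lesssim\|\mathsf Dz_j\|_p+\|\nabla z_j\|_p$, valid for $p>d+2$, proves the other bound.
\end{proof}

Applying the lemma to $\bar P^\eps_{\cdot,t}\phi-\phi$ gives
\begin{equation}\label{eq:short}
 \|\nabla\bar P^\eps_{\cdot,t}\phi\|_p\lesssim\|\phi\|_{C^1},\qquad
 \|\bar P^\eps_{s,t}\phi-\phi\|_\infty\lesssim(t-s)^{1/p}\|\phi\|_{C^1}.
\end{equation}

\subsection{Comparison through an almost invariant density}

The next result reduces convergence to a representation of the probability flux of one density. Representing fluxes by skew matrices is classical in homogenization \citep{jko}.

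\begin{proposition}\label{prop:flux}
Let $\cL=\dv(A\nabla)+b\cdot\nabla$ be any periodic generator with $|A-a|\lesssim\delta$ and $|\nabla A|+|b|\lesssim\delta/\eps$. Let $\delta\lesssim\mu\lesssim\delta^2/\eps$, with $\mu\to0$ as $\eps\to0$. Suppose there are $\rho$, Lipschitz in $y$, a Lipschitz vector field $\psi$, a skew matrix field $S$, and fields $Q,E$ such that
\begin{gather}
 \rho b-A\nabla\rho=\varrho\tilde f+\partial_t\psi+\dv(S+Q)+E,\label{eq:flux}\\
 |\psi|\lesssim\eps\delta,\qquad|\nabla\psi|+|S|\lesssim\delta,\qquad
 |Q|+|\rho-\varrho+\dv\psi|\lesssim\mu\eps/\delta,\qquad|E|\lesssim\mu .\notag
\end{gather}
Then, for small $\eps$, the transition operators $P_{s,t}$ of $\cL$ satisfy
\[
 \|P_{s,t}\phi-\bar P^\eps_{s,t}\phi\|_\infty+\eps\|\nabla P_{s,t}\phi\|_\infty\lesssim\mu\|\phi\|_{C^2}.
\]
\end{proposition}

\begin{proof}
Fix $t_1$, and let $u=P_{\cdot,t_1}\phi$, $\bar u=\bar P^\eps_{\cdot,t_1}\phi$ and $n_u=\|\nabla u\|_p+\|\phi\|_{C^2}$. We have $(\partial_t+A:\nabla^2)u=-(b+\dv A)\cdot\nabla u$. Apply (P1) to $e^t(u-\phi)$ and use the parabolic Sobolev embedding to get
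\begin{equation}\label{eq:hess}
 \|\partial_tu\|_p+\|\nabla^2u\|_p+\|\nabla u\|_\infty\lesssim(\delta/\eps)\,n_u .
\end{equation}
Multiplying the equation for $u$ by $\rho$ gives
\[
 \rho\,\partial_tu+\dv(\rho A\nabla u)+(\rho b-A\nabla\rho)\cdot\nabla u=0 .
\]
Insert \eqref{eq:flux}, and use \eqref{eq:product} and $S:\nabla^2u=0$. The result is
\[
 \varrho(\partial_t+\bar\cL_\eps)u+\partial_t(\varrho\Gamma)+\dv F+E_1=0,
\]
where
\begin{gather*}
 \Gamma=\varrho^{-1}\psi\cdot\nabla u,\qquad F=(\rho A-\varrho a+S^\top+Q^\top)\nabla u-\psi\,\partial_tu,\\
 E_1=(\rho-\varrho+\dv\psi)\,\partial_tu-Q:\nabla^2u+E\cdot\nabla u .
\end{gather*}
By \eqref{eq:hess}, $\|\Gamma\|_\infty+\|\nabla\Gamma\|_p+\|\nabla\Gamma(t_1)\|_\infty+\|F\|_p\lesssim\delta n_u$ and $\|E_1\|_p\lesssim\mu n_u$. Apply Lemma~\ref{lem:weight} to $z=u-\bar u+\Gamma-\Gamma(t_1)$, for which the time derivative of $\Gamma$ cancels. We obtain
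\[
 \|u-\bar u\|_\infty+\|\nabla u-\nabla\bar u\|_p\lesssim\mu\,n_u .
\]
With \eqref{eq:short} this gives $n_u\lesssim\|\phi\|_{C^2}+\mu n_u$, so $n_u\lesssim\|\phi\|_{C^2}$. Both claims follow.
\end{proof}

\subsection{The averaged diffusion and part (a)}\label{app:limit}

\paragraph{Step 1: existence of the limit.}
Let $\eps'\in[\eps/2,\eps]$. Differentiating the mollification in its scale gives $\varrho_{\eps'}-\varrho_\eps=-\dv\psi$, where
\[
 \psi=-\int_{\eps'}^\eps\!\int z\,\zeta(z)\,e^{-\alpha V(t,\cdot-sz)}\,dz\,ds .
\]
Here $|\psi|\lesssim\eps\delta$, $|\nabla\psi|\lesssim\delta$ and $|\partial_t\psi|\lesssim\eps$. For $\cL=\bar\cL_{\eps'}$ and $\rho=\varrho_{\eps'}$, the left side of \eqref{eq:flux} equals $\rho\tilde f$. So Proposition~\ref{prop:flux} applies with $S=Q=0$ and $\mu=\delta$, for any $\beta>0$. Summing over dyadic scales, we obtain Markov operators $\bar P_{s,t}$ on continuous functions with
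\begin{equation}\label{eq:limit}
 \|\bar P^\eps_{s,t}\phi-\bar P_{s,t}\phi\|_\infty\lesssim\eps^\beta\|\phi\|_{C^2}.
\end{equation}
By \eqref{eq:short}, $\bar P_{\cdot,t}\phi$ is a weak solution of the backward equation with weight $e^{-\alpha V}$. The energy estimate gives uniqueness for this equation. Hence $\bar P$ does not depend on $\zeta$, and it is the transition operator of \eqref{eq:avg} whenever Theorem~\ref{thm:strong} applies.

\paragraph{Step 2: from transition operators to paths.}
Consider continuous strong Markov processes on the torus whose transition operators converge to $\bar P_{s,t}$, uniformly in $s,t$ and $\|\phi\|_{C^2}\le1$. Their finite-dimensional laws converge by the Markov property. Apply \eqref{eq:short} to translates of a smooth $\phi\ge0$ that vanishes at $0$ and is at least $1$ outside a small ball. This verifies the tightness criterion of \citet{aldous}. The processes therefore converge in law on path space, and so do their lifts to $\R^d$. In particular, this constructs $\bar X$.

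\paragraph{Step 3: reduction to a flux identity.}
Suppose Proposition~\ref{prop:flux} applies to the generator of $Y$. Since $|\Xi-\mathrm{id}|\lesssim\eps$, its two bounds and \eqref{eq:limit} give $\|P^\omega_{s,t}\phi-\bar P_{s,t}\phi\|_\infty\lesssim\mu\|\phi\|_{C^2}$. By Step~2, it remains only to verify \eqref{eq:flux} with $\mu\asymp\eps^{\beta_*}$.

For part (a), take $\rho=\rho_0$. Lemma~\ref{lem:first} gives
\[
 \rho_0b-A\nabla\rho_0=\rho_0(b+\alpha A\nabla U)=\varrho\tilde f+\partial_t(\rho_0G)+\dv(\rho_0Q)+O(\delta^2/\eps).
\]
This is \eqref{eq:flux} with $\psi=\rho_0G$, $S=0$ and $\mu=\delta^2/\eps=\eps^{2\beta-1}$.\qed

\subsection{Cancellation of the quadratic terms}

From now until the end of the proof, assume (b), and put $\mu=\delta+\delta^3/\eps$. Write $h\approx0$ if $h=\partial_tG+\dv Q+E$ with $G$ Lipschitz and
\[
 \eps^{-1}|G|+|\nabla G|+|Q|\lesssim\eps+\delta^2=\mu\eps/\delta,\qquad|E|\lesssim\mu .
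\]
Such terms can be absorbed in \eqref{eq:flux}. The last step in the proof of Lemma~\ref{lem:first}, with $G$ multiplied by $\rho_0$, shows that $\rho_0\,o\approx0$.

Let $\Delta_zV(t,x)=V(t,x-\eps z)-V(t,x)$, so that $|\Delta_zV|\lesssim\delta|z|^\beta$. Let $\mathsf w(z)=|z|^{\beta/2}+|z|^{1+\beta}$. A \emph{linear term} is a function
\[
 \int\Delta_zV\big(t,y+\eps\xi(\vartheta)\big)\,K(\vartheta,z)\,dz ,
\]
where $K$ does not depend on $\eps$ and is a smooth function of $\vartheta$ with values in $L^1(\mathsf w\,dz)$. Linear terms are $O(\delta)$. We call one \emph{even} or \emph{odd} according to the parity of $K$ under the \emph{flip}
\[
 (\theta,z)\mapsto(\theta+\pi\one,-z).
\]
The same words apply to smooth coefficients $c(\vartheta)$. For example, $\xi,\eta$ and their derivatives are odd. The terms $w$, $DU$ and $D^2U$ have kernels $-\zeta$, $\nabla\zeta$ and $\nabla^2\zeta$, evaluated at $z-\xi$. They are even, odd and even, respectively. An \emph{odd quadratic term} is a finite sum of products of one coefficient and two linear terms whose three parities multiply to $-1$.

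\begin{lemma}[Odd quadratic terms are negligible]\label{lem:quad}
If $h$ is an odd quadratic term, then $\eps^{-1}\rho_0h\approx0$.
\end{lemma}

\begin{proof}
We have $h=\mathfrak q(\vartheta,t,\Xi_t(y))$, where
\[
 \mathfrak q(\vartheta,t,x)=\iint\Delta_zV(t,x)\,\Delta_{\tilde z}V(t,x)\,\mathcal N(\vartheta,z,\tilde z)\,dz\,d\tilde z .
\]
The kernel $\mathcal N$ is smooth in $\vartheta$ with values in $L^1(\mathsf w\otimes\mathsf w)$, and $\mathcal N(\theta+\pi\one,g,-z,-\tilde z)=-\mathcal N(\theta,g,z,\tilde z)$.

\emph{Step 1: truncation and recentring.} For $|z|<\eps^2$ we have $|z|^\beta\le\delta\,\mathsf w(z)$. We may thus set $\mathcal N=0$ where $\min(|z|,|\tilde z|)<\eps^2$, at a cost $O(\delta^3)$ in $\mathfrak q$. On the remaining set $\mathsf w\ge\delta$, so
\begin{equation}\label{eq:dt}
 |\partial_t(\Delta_zV\,\Delta_{\tilde z}V)|\lesssim\delta\,(|z|^\beta+|\tilde z|^\beta)\lesssim\mathsf w(z)\,\mathsf w(\tilde z).
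\end{equation}
Put $H(t,y)=\eps^{-1}\rho_0\,\mathfrak q(\vartheta(t,y),t,y)$. Both $\rho_0$ and $\vartheta$ change by $O(\delta)$ between $y$ and $\Xi_t(y)$. Hence $\eps^{-1}\rho_0h=H\circ\Xi+O(\delta^3/\eps)$, and $H\circ\Xi\approx H$ by \eqref{eq:transport}.

\emph{Step 2: averaging in time.} Solve $\partial_\tau\mathcal N_1=\mathcal N-\av{\mathcal N}$, and let $\mathfrak q_1$ have kernel $\mathcal N_1$. Put $G_0=\eps\rho_0\,\mathfrak q_1(\vartheta(t,y),t,y)$. By \eqref{eq:dt},
\[
 |G_0|\lesssim\eps\delta^2,\qquad\partial_tG_0=\eps^{-1}\rho_0(\mathfrak q-\av{\mathfrak q})+O(\eps).
\]
The mollification $G=G_0*\zeta_\eps$ has $|\nabla G|\lesssim\delta^2$, and $\partial_t(G_0-G)=\dv O(\delta^2)$ by \eqref{eq:moll}. Therefore $H\approx\eps^{-1}\rho_0\av{\mathfrak q}$.

\emph{Step 3: reflection.} There is no odd resonance, so $\av{\mathcal N}$ is invariant under $\theta\mapsto\theta+\pi\one$. It is therefore odd in $(z,\tilde z)$. Define
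\[
 I_{z,\tilde z}(x)=\big(V(x-\eps z)-V(x-\eps\tilde z)\big)^2,\qquad
 \mathcal T_{z,\tilde z}(x)=(z+\tilde z)\int_0^1I_{z,\tilde z}\big(x+s\eps(z+\tilde z)\big)\,ds .
\]
The key observation is that reflecting a squared increment only translates it:
\[
 I_{-z,-\tilde z}(x)=I_{z,\tilde z}\big(x+\eps(z+\tilde z)\big),\qquad\text{so}\qquad I_{-z,-\tilde z}-I_{z,\tilde z}=\eps\,\dv\mathcal T_{z,\tilde z}.
\]
Since $2\Delta_zV\Delta_{\tilde z}V=I_{z,0}+I_{0,\tilde z}-I_{z,\tilde z}$, for frozen $\vartheta$ we get
\[
 \av{\mathfrak q}=\eps\,\dv\mathcal Q,\qquad
 \mathcal Q=\tfrac14\iint\av{\mathcal N}\otimes\big(\mathcal T_{z,\tilde z}-\mathcal T_{z,0}-\mathcal T_{0,\tilde z}\big)\,dz\,d\tilde z .
\]
To bound the bracket, suppose $|z|\le|\tilde z|$. Then $|\mathcal T_{z,0}|\lesssim\delta^2|z|^{1+2\beta}$. Between $\mathcal T_{z,\tilde z}$ and $\mathcal T_{0,\tilde z}$, the prefactor changes by $z$ and each argument of $V$ moves by $O(\eps|z|)$. Thus
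\[
 |\mathcal T_{z,\tilde z}-\mathcal T_{0,\tilde z}|\lesssim\delta^2\big(|z||\tilde z|^{2\beta}+|z|^\beta|\tilde z|^{1+\beta}\big).
\]
All three contributions are at most $C\delta^2\mathsf w(z)\mathsf w(\tilde z)$. Hence $|\mathcal Q|+|\partial_\vartheta\mathcal Q|\lesssim\delta^2$. Now let $\vartheta=\vartheta(t,y)$ again. The chain rule gives $\eps^{-1}\rho_0\av{\mathfrak q}=\dv(\rho_0\mathcal Q)+O(\delta^3/\eps)\approx0$.
\end{proof}

\subsection{A corrector for the linear terms}

By \eqref{eq:b}, $\mathcal B+\alpha A_0DU$ changes sign under $(\theta,w,DU,D^2U)\mapsto(\theta+\pi\one,w,-DU,D^2U)$, while $A_0$ is invariant. Taylor expansion therefore gives
\begin{equation}\label{eq:second}
\begin{gathered}
 b+\alpha A\nabla U=\tilde f+o+\eps^{-1}\big(\mathcal R+\text{odd quadratic}\big)+O(\mu),\qquad
 \mathcal R=\eta'w+aD^2U\xi'+\alpha aDU,\\
 A=a+\text{even linear}+O(\eps+\delta^2).
\end{gathered}
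\end{equation}
In the next lemma, and in the expressions $D\Psi$ and $D^2\Psi$ afterwards, $D$ acts with $\vartheta$ frozen.

\begin{lemma}[Corrector]\label{lem:corr}
There is a vector field $\Psi(\vartheta,t,y)$ with $(\partial_\tau-a:D^2)\Psi=\mathcal R$ and
\[
 |\Psi|+|\partial_\vartheta\Psi|\lesssim\delta,\qquad|\partial_t\Psi|\lesssim1 .
\]
The field $D\Psi$ is $C^1$ in $(\vartheta,y)$. Moreover, $D\Psi$ and $\partial_\vartheta D\Psi$ are even linear terms, and $D^2\Psi$ is an odd linear term.
\end{lemma}

\begin{proof}
We have $\mathcal R=\int V(t,y-\eps z)\,R(\vartheta,dz)$ for the compactly supported measure
\[
 R=\eta'\,(\mathrm{Dirac}_{-\xi}-\zeta)+a\nabla^2\zeta\,\xi'+\alpha a\nabla\zeta .
\]
It has mass zero and is odd under the flip. Its first moment is $-\eta'\otimes\xi-\alpha a$, whose average vanishes by \eqref{eq:means}. We solve $(\partial_\tau-a:\nabla_z^2)K=R$ and set $\Psi=\int V(t,y-\eps z)K(\vartheta,z)\,dz$.

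Let $p_s$ be the centred Gaussian density with covariance $2sa$. Put $R^\sharp=p_1*R(\theta-r,g)$, a smooth function of $\vartheta$ with values in the Schwartz space. Let $K=K^0+K^1+K^2$, where
\[
 K^0=\int_0^1p_s*R(\theta-sr,g)\,ds,\qquad
 K^1=(\partial_\tau-a:\nabla^2)^{-1}\big(R^\sharp-\av{R^\sharp}\big),\qquad
 K^2=\int_0^\infty p_s*\av{R^\sharp}\,ds .
\]
The operator $\partial_\tau-a:\nabla^2$ maps these to $R-R^\sharp$, $R^\sharp-\av{R^\sharp}$ and $\av{R^\sharp}$. Each has mass zero and is odd under the flip. So $\Psi=\int\Delta_zV(t,y+\eps\xi)\,\hat K\,dz$ with $\hat K(\vartheta,z)=K(\vartheta,z-\xi)$. We claim that, for all $l$,
\begin{equation}\label{eq:kernel}
 \int(1+|z|)^\beta|\partial_\vartheta^l\hat K|\,dz\lesssim1,\qquad
 \int\mathsf w\,|\partial_\vartheta^l\nabla^j\hat K|\,dz\lesssim1\quad(j=1,2),
\end{equation}
where the derivatives are taken away from $z=0$.

The kernel $K^1$ is defined by dividing Fourier coefficients by $im\cdot r+\kappa\cdot a\kappa$, where $\kappa$ is dual to $z$ and $m\cdot r\ne0$. By the Diophantine condition it is smooth in $\vartheta$ and Schwartz in $z$.

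For $K^0$, only the Dirac mass needs attention. Its contribution to $\hat K$ is
\[
 \int_0^1\eta'(\theta-sr,g)\;p_s\big(z-\xi(\theta,g)+\xi(\theta-sr,g)\big)\,ds .
\]
The shift and all its $\vartheta$-derivatives are $O(s)$. Hence $\partial_\vartheta^l\nabla^j$ of the integrand is $O(s^{-(d+j)/2}e^{-c|z|^2/s})$. Its integral against $\mathsf w$ is $O(s^{\beta/4-j/2})$, which is integrable in $s$ for $j\le2$. The bound for $j=0$ is immediate.

For $K^2$, the absence of odd resonances makes $\av{R^\sharp}$ odd in $z$. Its first moments vanish as well, so all its moments of order at most two vanish. Expanding $p_s$ to third order in the convolution gives, for $n\ge0$,
\[
 \int(1+|z|)^n\big|\partial_\vartheta^l\nabla^j(p_s*\av{R^\sharp})\big|\,dz\lesssim(1+s)^{(n-3-j)/2}.
\]
Since $\beta<1$, this is integrable in $s$ for $j=0$, $n=\beta$, and for $j\ge1$, $n=1+\beta$. This proves \eqref{eq:kernel}.

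Each $s$-integrand is smooth with mass zero, so these bounds justify differentiating under the integrals. The operator $D$ acts on the kernel $\hat K$ as $\nabla_z$. The operator $\partial_\vartheta$, at fixed $y$, acts as $\partial_\vartheta+\partial_\vartheta\xi\cdot\nabla_z$. The first reverses parity and the second preserves it. All claims now follow from \eqref{eq:kernel} and $|\partial_tV|\lesssim1$.
\end{proof}

\subsection{Proof of part (b)}

Evaluate the corrector at $\vartheta(t,y)$ and set
\[
 \rho=\rho_0(1-D\cdot\Psi),\qquad\psi=\eps\rho_0\Psi,\qquad S_{ij}=\rho_0\,(a_iD_i\Psi_j-a_jD_j\Psi_i).
\]
Then $\nabla\psi=\rho_0D\Psi+O(\delta^2)$, so $|\rho-\varrho+\dv\psi|\lesssim\delta^2$. The bounds on $\psi$ and $S$ in Proposition~\ref{prop:flux} also hold. For any entry $h$ of $D\Psi$, the full spatial derivative is
\[
 \partial_jh=\eps^{-1}\big(D_jh+h'\,D_jU\big)+O(\delta).
\]
The products $h'D_jU$ and $hD_jU$ are odd quadratic terms. Using this formula, \eqref{eq:second} and Lemma~\ref{lem:quad}, we find
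\begin{align*}
 \rho b-A\nabla\rho&=\rho\,(b+\alpha A\nabla U)+\rho_0A\nabla(D\cdot\Psi)
 \approx\varrho\tilde f+\eps^{-1}\rho_0\big[\mathcal R+aD(D\cdot\Psi)\big],\\
 \dv S&\approx\eps^{-1}\rho_0\big[aD(D\cdot\Psi)-(a:D^2)\Psi\big],\\
 \partial_t\psi&=\eps^{-1}\rho_0\,\partial_\tau\Psi+O(\eps).
\end{align*}
In the first line, the further products discarded are $(D\cdot\Psi)\mathcal R$ and the linear part of $A$ times $D(D\cdot\Psi)$. Each is an even linear term times an odd one. Subtracting,
\[
 \rho b-A\nabla\rho-\varrho\tilde f-\partial_t\psi-\dv S\approx\eps^{-1}\rho_0\big[\mathcal R-(\partial_\tau-a:D^2)\Psi\big]=0 .
\]
After adding the resulting $G$ to $\psi$, this is \eqref{eq:flux} with $\mu=\eps^\beta+\eps^{3\beta-1}$.\qed

\subsection{Proof of Corollary~\ref{cor:local}}

For each $R$, use a smooth cutoff outside $B(0,R+2)$ to interpolate $f$ and $J$ to zero and $g_n$ to its sign. Then extend periodically with a large period. The modified coefficients satisfy the global hypotheses. Let $O_R$ be the open set of paths that stay in $B(0,R)$.

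In the setting of Theorem~\ref{thm:strong}, modified and original solutions agree until they leave $B(0,R+2)$. If $\bar X\in O_R$ and the modified error is less than $1$, the original and modified errors are therefore equal. Since $\mathbb P(\bar X\in O_R)\to1$, the first claim follows.

In the setting of Theorem~\ref{thm:weak}, let $\bar{\mathbb P}_R$ be the averaged law for the modified coefficients. For $R'>R$ the laws $\bar{\mathbb P}_R$ and $\bar{\mathbb P}_{R'}$ agree on $O_R$, because their mollified approximations do. These restrictions define the law of $\bar X$, and non-explosion means that $\bar{\mathbb P}_R(O_R)\to1$. For any open set $O$ of paths, Theorem~\ref{thm:weak} gives $\liminf_\omega\mathbb P(X^\omega\in O)\ge\bar{\mathbb P}_R(O\cap O_R)$. Let $R\to\infty$ and apply the portmanteau theorem.\qed

\section{Counterexamples: proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

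Here $g_n=\sqrt2$, so $a=I$. For $N=3$ we take $J$ to depend only on $x_1$. The first coordinate is then autonomous, and we may assume $d=1$. In both cases $r$ is thus Diophantine.

\subsection{The drift created by a fine ripple}

We use a two-scale expansion \citep{blp}. Let $j$ be a real periodic trigonometric polynomial of mean zero, and let $\delta$ now be a free small parameter. Expand
\[
 b^\delta(\theta,z)=\eta\big(\theta+\delta j(z+\xi(\theta))\one\big)-\eta(\theta)=\sum_{n\ge1}\delta^nb_n .
\]
Let $\avv\cdot$ be $\av\cdot$ followed by the mean in $z$. Define smooth functions $v_n(\theta)$ and $\chi_n(\theta,z)$ recursively by
\[
 h_n=b_n+\sum_{l<n}(b_{n-l}\cdot\nabla)\chi_l,\qquad v_n=\avv{h_n},\qquad(\partial_\tau+\Delta)\chi_n=v_n-h_n .
\]
The last equation is solved by Fourier series. The $z$-mean of $b^\delta$ contains only the modes $e^{\pm i\theta_n}$. Hence $\avv{b_n}=0$ for all $n$, and in particular $v_1=0$.

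\begin{lemma}\label{lem:twoscale}
Suppose $v_n=0$ for $n<N$. Let $V_0$ be smooth and periodic, let $\eps\le\delta\le\eps^{1/N}$, and let $kJ=V_0+\delta j(\cdot/\eps)$. Then $\|X^\omega_T-\tilde X_T\|_{L^2}\le C(V_0,j)\,\delta$, where $\tilde X_0=0$ and
\begin{equation}\label{eq:tilde}
 d\tilde X=\big[-\alpha\nabla V_0(\tilde X)+\lambda\,v_N\big(V_0(\tilde X)\one\big)\big]dt+\sqrt2\,dW,\qquad\lambda=\delta^N/\eps\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\chi(\theta,z)=-\xi(\theta)+\sum_{n\le N}\delta^n\chi_n(\theta,z-\xi(\theta))$. The recursion gives
\begin{equation}\label{eq:cell}
 \big(\partial_\tau+\Delta+\eta(\theta+\delta j(z)\one)\cdot\nabla\big)(z+\chi)=\delta^Nv_N(\theta)+O(\delta^{N+1}).
\end{equation}
Let $\theta_t=\omega tr+V_0(X^\omega_t)\one$, and solve $\partial_\tau c_1=\xi'\otimes\eta-\alpha I$ using \eqref{eq:means}. Apply It\^o's formula to
\[
 Z_t=X^\omega_t+\eps\chi(\theta_t,X^\omega_t/\eps)+\eps^2c_1(\theta_t)\nabla V_0(X^\omega_t).
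\]
The diffusion matrix is $\sqrt2I+O(\delta)$, and the drift is
\[
 \lambda v_N(\theta_t)-(\xi'\otimes\eta)\nabla V_0+(\xi'\otimes\eta-\alpha I)\nabla V_0+O(\delta).
\]
Since $\partial_\tau v_N=0$, we have $v_N(\theta_t)=v_N(V_0(X^\omega_t)\one)$. Also $|Z-X^\omega|\lesssim\eps$. Gr\"onwall's inequality completes the proof.
\end{proof}

\subsection{The leading coefficient does not vanish}

Write $j=\sum_\kappa\hat j_\kappa e^{i\kappa\cdot z}$ and $F_\kappa=\eta'e^{i\kappa\cdot\xi}$. Then $b_1=\sum_\kappa\hat j_\kappa F_\kappa e^{i\kappa\cdot z}$. Solving for $\chi_1$ gives
\begin{equation}\label{eq:v2}
 v_2=-\sum_\kappa|\hat j_\kappa|^2\,\Upsilon(\kappa),\qquad
 \Upsilon(\kappa)=\operatorname{Im}\big\langle(\kappa\cdot\overline{F_\kappa})\,(|\kappa|^2-\partial_\tau)^{-1}F_\kappa\big\rangle=\Upsilon(-\kappa).
\end{equation}

\begin{lemma}[Every odd resonance produces a quadratic drift]\label{lem:v2}
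If $r$ has an odd resonance, there are $\kappa\in\mathbb Q^d\setminus\{0\}$ and $c\in\R$ such that $v_2(c\one)\ne0$ for $j=\cos(\kappa\cdot z)$.
\end{lemma}

\begin{proof}
Suppose not. By continuity, $\Upsilon(\kappa)=0$ at $\theta=c\one$ for all $\kappa\ne0$ and all $c$. We evaluate all averages at $\theta=c\one$.

\emph{Step 1: a divisibility condition.} By the Diophantine condition, the contribution of $F_\kappa-\av{F_\kappa}$ to $\Upsilon$ is smooth across $\kappa=0$. The remaining contribution is $\mathcal I(\kappa)/|\kappa|^2$, where
\[
 \mathcal I=\operatorname{Im}\big[(\kappa\cdot\overline{\av{F_\kappa}})\av{F_\kappa}\big].
\]
So every homogeneous Taylor term of $\mathcal I$ at zero is divisible by $|\kappa|^2$.

Let $n_*$ be the least length of an odd resonance. Put $P(\kappa)=\av{(\kappa\cdot\xi)^{n_*}}$ and $\mathsf r=\operatorname{diag}(r_n)$. The averages of lower odd powers of $\kappa\cdot\xi$ vanish. Since $\eta'=-\mathsf r\xi$,
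\[
 \operatorname{Im}\av{F_\kappa}=-\alpha\kappa+O(|\kappa|^3),\qquad
 \operatorname{Re}\av{F_\kappa}=\pm\,\mathsf r\nabla P/n_*!+O(|\kappa|^{n_*+1}).
\]
The term of degree $n_*+1$ in $\mathcal I$ is thus a nonzero constant times $|\kappa|^2\mathsf r\nabla P-\kappa\,(\kappa\cdot\mathsf r\nabla P)$. As $d\ge2$, the polynomials $|\kappa|^2$ and $\kappa_1$ are coprime. Hence $|\kappa|^2$ divides $\kappa\cdot\mathsf r\nabla P$, for every $c$.

\emph{Step 2: isolating shortest resonances.} Expand the sines in $P$ into exponentials. Only resonances of length exactly $n_*$ survive the average. Such an $m$ contributes $e^{ic\sum m_n}\prod_n\kappa_n^{|m_n|}$ times a positive multiple of $(2i)^{-n_*}(-1)^{(n_*-\sum m_n)/2}$. Terms with the same sum $\sum m_n$ therefore cannot cancel. The operator $\kappa\cdot\mathsf r\nabla$ multiplies each monomial by a positive number.

Taking a Fourier coefficient in $c$, we obtain a nonzero polynomial $|\kappa|^2P_1$ whose exponents all have the form $(|m_1|,\dots,|m_d|)$ for shortest odd resonances $m$. Choose a monomial in $\kappa_3,\dots,\kappa_d$ of least degree occurring in $P_1$. Its coefficient in $|\kappa|^2P_1$ is a nonzero homogeneous multiple of $\kappa_1^2+\kappa_2^2$. Separate even and odd powers of $\kappa_1$. One part is again a nonzero multiple of $\kappa_1^2+\kappa_2^2$, so it has at least two terms. Hence there are shortest odd resonances $m,\tilde m$ and an integer $l\ne0$ with
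\[
 |m_1|-|\tilde m_1|=|\tilde m_2|-|m_2|=2l,\qquad|m_n|=|\tilde m_n|\quad(n\ge3).
\]

\emph{Step 3: contradiction.} The vectors $(m\pm\tilde m)/2$ are integer resonances with sum $m$, so one of them is odd. After changing the sign of $\tilde m$ if necessary, it is $(m+\tilde m)/2$. Its length is at most $n_*$, and so equals $n_*$. This forces $m_n\tilde m_n\ge0$ for every $n$. Then $m-\tilde m=(\pm2l,\pm2l,0,\dots,0)$ is a resonance, which gives $r_1=r_2$. This contradicts distinctness.
\end{proof}

\begin{lemma}[The cubic drift]\label{lem:v3}
Let $d=1$ and $j(z)=j_0(z/h)$, where $j_0(z)=\cos z+\sin2z$. Then $v_2=0$, and $v_3=-\frac{15}{32}\alpha r^2h^3+O(h^5)$ as $h\to0$.
\end{lemma}

\begin{proof}
The average is now the full mean in $\theta$. The shift $\theta\mapsto\theta+\pi$ sends $F_\kappa$ to $-\overline{F_\kappa}$. So the average in \eqref{eq:v2} is real, and $v_2=0$.

Rescale $z$ by $h$, and put $\mathsf b(\theta,z)=\sqrt{2\alpha r}\cos(\theta+\delta j_0(z))$. Let $\partial=\partial_z$ and $\mathcal G=(\partial^2-rh^2\partial_\theta)^{-1}\partial$. Both $\mathcal G$ and $\partial^{-1}$ are set to zero on functions independent of $z$. The operator $\mathcal G$ is a contraction on each Sobolev space $H^s$ of the two-torus, and
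\[
 \mathcal G=\partial^{-1}+rh^2\partial_\theta\partial^{-2}\mathcal G .
\]
For small $h$, the series $\mathsf p=\sum_{n\ge0}(h\mathcal G\mathsf b)^n1$ converges in $L^2$, uniformly for complex $|\delta|\le1$. It has mean one and solves the adjoint equation $r\partial_\theta\mathsf p=h^{-2}\partial^2\mathsf p-h^{-1}\partial(\mathsf b\mathsf p)$. Integrating \eqref{eq:cell} against $\mathsf p$ shows that $v_3$ is the coefficient of $\delta^3$ in $\avv{\mathsf b\mathsf p}$.

Terms with an odd number of factors $\mathsf b$ vanish, by the shift $\theta\mapsto\theta+\pi$. Since $\partial^{-1}$ is skew,
\[
 \avv{\mathsf b\,\partial^{-1}\mathsf b}=0,\qquad
 \avv{\mathsf b\,\partial^{-1}(\mathsf b\,\partial^{-1}(\mathsf b\,\partial^{-1}\mathsf b))}=0 .
\]
Therefore, uniformly for $|\delta|\le1$,
\[
 \avv{\mathsf b\mathsf p}=rh^3\avv{\mathsf b\,\partial_\theta\partial^{-3}\mathsf b}+O(h^5)
 =-2\alpha r^2h^3\avv{\cos(\delta j_0)\,\partial^{-3}\sin(\delta j_0)}+O(h^5).
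\]
By Cauchy's estimate, $v_3=\alpha r^2h^3\avv{j_0^2\,\partial^{-3}j_0}+O(h^5)$. Finally,
\[
 \partial^{-3}j_0=-\sin z+\tfrac18\cos2z,\qquad j_0^2=1+\sin z+\tfrac12\cos2z+\sin3z-\tfrac12\cos4z,
\]
so the mean equals $-\frac12+\frac1{32}=-\frac{15}{32}$.
\end{proof}

\subsection{Construction of the energies}

Lemmas~\ref{lem:v2} and~\ref{lem:v3} provide a unit vector $e$, a periodic $j$ depending only on $e\cdot z$, and $c\in\R$ such that $v_n=0$ for $n<N$ and $v:=v_N(c\one)\ne0$.

\paragraph{Step 1: an estimate independent of smoothness.}
Let $V_0=\hat V(e\cdot x)$ be smooth and periodic, with $|V_0-c|\le\varsigma$ and $\varsigma$ small. The map
\[
 H(x)=x+e\int_0^{e\cdot x}\big(\exp(\alpha\hat V(s)-\alpha c)-1\big)\,ds
\]
satisfies $(\Delta-\alpha\nabla V_0\cdot\nabla)H=0$, $|\nabla H-I|\le C\varsigma$ and $|H(x)-x|\le C\varsigma|x|$. Apply It\^o's formula to $H(\tilde X)$, with $\tilde X$ as in \eqref{eq:tilde} for any $\lambda\in[0,1]$. This gives
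\begin{equation}\label{eq:gap}
 \|\tilde X_T-\lambda Tv-\sqrt2W_T\|_{L^2}\le C\varsigma ,
\end{equation}
with $C$ independent of $V_0$.

\paragraph{Step 2: part (a).}
Start with $V^{(0)}=c$. We choose inductively frequencies $1<\omega_1'<\omega_1<\omega_2'<\cdots$ and put
\[
 V^{(l)}=V^{(l-1)}+\eps_l^{1/N}j(\cdot/\eps_l),\qquad\eps_l=\omega_l^{-1/2}.
\]
Given $V^{(l-1)}$, use Lemma~\ref{lem:twoscale} with $j=0$, together with \eqref{eq:gap}, to choose $\omega_l'$. We require that the process with $kJ=V^{(l-1)}$ and frequency $\omega_l'$ ends within $C\varsigma$ of $\sqrt2W_T$ in $L^2$.

Next choose $\eps_l$ with $1/\eps_l$ an integer and $\omega_l\ge4\omega_l'$, so small that two conditions hold. First,
\[
 \sqrt{\omega_l'}\,\|V^{(l)}-V^{(l-1)}\|_\infty\le2^{-l}\varsigma ,
\]
which keeps $|V^{(l)}-c|\le\varsigma$. Second, the process with $kJ=V^{(l)}$ and frequency $\omega_l$ ends within $C\varsigma$ of $Tv+\sqrt2W_T$. The second is possible by Lemma~\ref{lem:twoscale} and \eqref{eq:gap} with $\lambda=1$.

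Let $kJ=\lim_lV^{(l)}$. It is periodic. Since $\eps_l\le\eps_{l-1}/2$, we have $\sum_l\eps_l^{1/N}\min(1,s/\eps_l)\lesssim s^{1/N}$, so $J\in C^{1/N}$. At the frequencies $\omega_l'$ and $\omega_l$, replacing the truncated energy by $kJ$ changes the drift by at most $C\varsigma$. By Girsanov's theorem, it changes the law by at most $C\varsigma$ in total variation.

Thus, in bounded-Lipschitz distance, the law of $X^\omega_T$ is within $C\varsigma$ of the law of $\sqrt2W_T$ along one sequence, and of the law of $Tv+\sqrt2W_T$ along another. For small $\varsigma$ it cannot converge.

\paragraph{Step 3: part (b).}
Take $kJ=c+\eps^\beta j(\cdot/\eps)$ with $1/\eps$ an integer. This family has a fixed period $\ell$ and is bounded in $C^\beta$. Lemma~\ref{lem:twoscale} with $V_0=c$, and \eqref{eq:gap} with $V_0=kJ$ and $\lambda=0$, give
\[
 X^\omega_T=\sqrt2W_T+\eps^{N\beta-1}Tv+O_{L^2}(\eps^\beta),\qquad\bar X_T=\sqrt2W_T+O_{L^2}(\eps^\beta).
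\]
In the stated range, $0<N\beta-1<\beta$. Testing with $\phi(x)=\sin(2\pi x_n/\ell)$, for a coordinate $n$ in which $v$ is nonzero, proves the lower bound.

\paragraph{Step 4: part (c).}
For $\gamma=1$ take $J=0$, so that $X^\omega_t-\bar X_t=\eps\,\xi(\omega tr)$. For $\gamma<1$ take
\[
 kJ(t)=\sum_l\omega_l^{-\gamma}\sin(\omega_lr_1t),
\]
with $\sum_l\omega_l^{-\gamma}\le1$ and $\omega_l$ increasing rapidly. This lacunary series is $\gamma$-H\"older. Let $c_l(t)$ be the sum of the terms before the $l$th. At $\omega=\omega_l$, expand the cosine to first order in the $l$th term and integrate the oscillating terms by parts. If the $\omega_l$ grow fast enough, the first coordinate of $X^\omega_T-\bar X_T$ is
\[
 \sqrt{2\alpha r_1\omega}\int_0^T\cos\big(\omega r_1t+kJ(t)\big)\,dt
 =-\sqrt{\alpha r_1/2}\;\omega^{1/2-\gamma}\Big(\int_0^T\cos c_l(t)\,dt+o(1)\Big).
\]
The last integral is at least $T\cos1$, which completes the proof.\qed

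\end{document}
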